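# Mean squared error of one-step ridge estimators in saturated logistic regression: An elementary proof

Claude

*Autonomous unpublished manuscript*

Blagus and Goeman (2020) studied three closed-form (one-step) ridge estimators of the event probabilities in logistic regression with one categorical predictor. Their main theorem says that every sufficiently small positive penalty gives a lower mean squared error (MSE) than maximum likelihood. It assumes fixed positive category sizes, probabilities strictly between 0 and 1, and, for the two estimators that shrink toward a common mean, at least two categories. We prove the theorem under the same assumptions without matrices, derivatives, or limits. Each ridge estimate is a weighted average of its own sample proportion and an independent variable in the unit interval, so one scalar inequality covers all three estimators. The proof also gives an explicit range of penalties, free of the sample sizes, on which every category is improved. Under the same assumptions, we also give short proofs of their theorems on minimax relative risk and on the generalized MSE (GMSE).

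**KEYWORDS**

binomial proportion, convex combination, generalized squared loss, shrinkage

## 1 | INTRODUCTION

In the linear model, a small ridge penalty lowers the MSE of the least squares estimator. Hoerl and Kennard (1970) proved this by differentiating the risk with respect to the penalty, and Theobald (1974) extended the conclusion to general quadratic loss. Blagus and Goeman (2020, Theorem 1) obtained a finite-sample counterpart for the estimated probabilities in logistic regression with one categorical predictor. Their theorem covers three one-step ridge estimators: one shrinks toward 1/2, and two shrink toward a common mean.

The only proof of this theorem known to us is the original one, which follows the route of Hoerl and Kennard. For each estimator in turn, it finds the second-order moment matrix, differentiates the trace at zero penalty, and appeals to continuity. For two of the estimators, this involves the inverse of a nondiagonal matrix that depends on the penalty. The derivatives are stated without the intermediate calculations.

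We avoid computing the risk. Each estimate is split into the sample proportion of its own category and a remainder. The remainder is independent of that proportion and lies in $[0,1]$, and nothing else about it is needed. If it has weight $s$, the variance $v$ of the proportion is reduced by at least $sv$, at a cost of at most $s^2$. Shrinkage therefore helps whenever $0<s<v$.

The ingredients have earlier sources. Averaging an unbiased estimator with a fixed target is classical (Thompson, 1968). The risk formula for a weighted average of two independent estimators is standard; Chen et al. (2015, Section 3.1) use it for two means linked by a quadratic penalty. Closest to our argument is the work of Feldman et al. (2011, Section 4). They showed that means penalized by a graph Laplacian are convex combinations of the sample means, and, by an exact calculation for two samples, that a small penalty improves the individual estimates. Marienwald et al. (2020) bounded the individual risks of means shrunk toward an average of their neighbors. Our contribution is to reduce all three logistic ridge estimators, with any number of categories and unequal sizes, to a single two-term inequality.

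Sections 2 and 3 describe the model and the estimators, and Section 4 states the main theorem. Sections 5 and 6 recover the other six theorems of Blagus and Goeman (2020), and Section 7 gives an example. The proofs are in Appendix A and rely on no result from the works cited. The first two proofs there make up the entire argument for the main theorem.

## 2 | MODEL AND ASSUMPTIONS

We keep the notation of Blagus and Goeman (2020). The predictor has $K$ categories. Category $k$ contains $a_{k\bullet}$ subjects, of whom $a_{k1}$ have the event, and its event probability is $\pi_k=1/(1+e^{-\beta_k})$. The category sizes are fixed, and the counts $a_{k1}\sim\mathrm{Bin}(a_{k\bullet},\pi_k)$ are independent. The estimators will be indexed by $j=1,2,3$. All results are stated under the following assumptions.

**Assumption 1.** $0<a_{k\bullet}<\infty$ for every $k$.

**Assumption 2.** $0<\pi_k<1$ for every $k$.

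**Assumption 3.** $K\ge2$ if $j\ne1$.

The maximum likelihood estimator (MLE) of $\boldsymbol\pi=(\pi_1,\dots,\pi_K)^T$ is the vector $\hat{\boldsymbol\pi}$ of proportions $\hat\pi_k=a_{k1}/a_{k\bullet}$. These are independent and unbiased, with variances

$$v_k=\frac{\pi_k(1-\pi_k)}{a_{k\bullet}}.$$

For any estimator $\tilde{\boldsymbol\pi}$, write $\mathrm{MSE}(\tilde{\boldsymbol\pi})=\sum_kE(\tilde\pi_k-\pi_k)^2$. By a *weighted average* we always mean a convex combination whose weights depend neither on the counts $a_{k1}$ nor on $\boldsymbol\pi$.

## 3 | THREE RIDGE ESTIMATORS

For a penalty $\lambda\ge0$, put $u_l=a_{l\bullet}/(a_{l\bullet}+4\lambda)\in(0,1]$. The estimators $\hat{\boldsymbol\pi}_j(\lambda)$ of Blagus and Goeman (2020) have the following components, in which we suppress the argument $\lambda$. Estimator 1 shrinks toward 1/2:

$$\hat\pi_{1,k}=\frac{a_{k1}+2\lambda}{a_{k\bullet}+4\lambda}.\tag{1}$$

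Estimator 2 treats category $K$ as a reference:

$$\hat\pi_{2,K}=\frac{a_{K1}+4\lambda\sum_{l<K}u_l\hat\pi_l}{a_{K\bullet}+4\lambda\sum_{l<K}u_l},\qquad \hat\pi_{2,k}=\frac{a_{k1}+4\lambda\hat\pi_{2,K}}{a_{k\bullet}+4\lambda}\quad(k<K).\tag{2}$$

Estimator 3 treats the categories symmetrically:

$$\hat\pi_{3,k}=\frac{a_{k1}+4\lambda\bar\pi}{a_{k\bullet}+4\lambda},\qquad \bar\pi=\frac{\sum_{l=1}^Ku_l\hat\pi_l}{\sum_{l=1}^Ku_l}.\tag{3}$$

These formulas arise as one-step approximations to penalized likelihood estimates. As in the original paper, they serve as the definitions of the estimators. All three equal the MLE at $\lambda=0$. For $\lambda>0$, they share the following form.

**Lemma 1.** *Let Assumptions 1–3 hold, and fix $j$, $k$, and $\lambda>0$. Then,*

$$\hat\pi_{j,k}=(1-s)\hat\pi_k+sT,\qquad 0<s<\frac{4K\lambda}{a_{k\bullet}},$$

*where $s$ is a constant not depending on $\boldsymbol\pi$, and $T$ is a weighted average of $1/2$ and the proportions $\hat\pi_l$, $l\ne k$.*

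## 4 | OPTIMALITY OF RIDGE ESTIMATORS

Define

$$\Lambda=\frac1{4K}\min_{k}\pi_k(1-\pi_k)>0.\tag{4}$$

The following result contains Theorem 1 of Blagus and Goeman (2020), which asserts (6) for all $\lambda$ between 0 and an unspecified positive bound.

**Theorem 1.** *Let Assumptions 1–3 hold, let $j\in\{1,2,3\}$, and let $0<\lambda\le\Lambda$. Then,*

$$E(\hat\pi_{j,k}-\pi_k)^2<v_k,\qquad k=1,\dots,K,\tag{5}$$

*and consequently*

$$\mathrm{MSE}(\hat{\boldsymbol\pi}_j(\lambda))<\mathrm{MSE}(\hat{\boldsymbol\pi}_j(0)).\tag{6}$$

*Remark 1.*

(a) The bound $\Lambda$ does not involve the category sizes. It is sufficient, and we do not claim that it is the largest possible.

(b) For Estimators 1 and 3, the factor $K$ can be dropped from Lemma 1, because $m=4\lambda$ in its proof. For these estimators, Theorem 1 therefore holds for $0<\lambda\le\frac14\min_k\pi_k(1-\pi_k)$.

## 5 | OPTIMALITY OF THE MLE

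The range of useful penalties has to depend on $\boldsymbol\pi$. This also follows from Lemma 1, which gives the following form of Lemma 2 and Theorem 2 of Blagus and Goeman (2020).

**Theorem 2.** *Let Assumptions 1–3 hold, and let $j\in\{1,2,3\}$. For every fixed $\lambda>0$,*

$$\sup_{\boldsymbol\pi\in(0,1)^K}\frac{\mathrm{MSE}(\hat{\boldsymbol\pi}_j(\lambda))}{\mathrm{MSE}(\hat{\boldsymbol\pi}_j(0))}=\infty.$$

*Hence, among fixed penalties, $\lambda=0$ is the unique minimax choice for this relative risk.*

*Remark 2.* Relative risk is also the criterion in the original proof, and it cannot be replaced by absolute risk. For $K=1$ and $a_{1\bullet}=1$, Estimator 1 with $\lambda=1/4$ has constant MSE $1/16$, whereas the MSE of the MLE reaches $1/4$.

## 6 | MOMENT MATRICES AND THE GMSE

Let

$$\mathbf M_j(\lambda)=E(\hat{\boldsymbol\pi}_j(\lambda)-\boldsymbol\pi)(\hat{\boldsymbol\pi}_j(\lambda)-\boldsymbol\pi)^T,\qquad \boldsymbol\Delta_j(\lambda)=\mathbf M_j(0)-\mathbf M_j(\lambda).$$

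For a nonzero positive semidefinite matrix $\mathbf B$, put $\mathrm{GMSE}_j(\lambda)=\mathrm{trace}(\mathbf B\mathbf M_j(\lambda))$. A weighted sum of the inequalities (5) gives Theorem 7 of Blagus and Goeman (2020).

**Corollary 1.** *Under the conditions of Theorem 1, $\mathrm{GMSE}_j(\lambda)<\mathrm{GMSE}_j(0)$ for every nonzero diagonal positive semidefinite $\mathbf B$.*

For general $\mathbf B$, the comparison depends on the definiteness of $\boldsymbol\Delta_j(\lambda)$. The next theorem contains their Theorems 3–6 and their Corollary 4.

**Theorem 3.** *Let Assumptions 1–3 hold, let $\Lambda$ be given by (4), and write $w_k=\pi_k(1-\pi_k)$. Then, $\boldsymbol\Delta_1(\lambda)$ is positive definite for $0<\lambda\le\Lambda$. For $j=2,3$, the following statements hold.*

*(i) If all $\pi_k$ are equal, $\boldsymbol\Delta_j(\lambda)$ is positive semidefinite for every $\lambda>0$.*

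*(ii) If all $w_k$ are equal, $\boldsymbol\Delta_j(\lambda)$ is positive semidefinite for $0<\lambda\le\Lambda$.*

*(iii) If the $w_k$ are not all equal, $\boldsymbol\Delta_j(\lambda)$ is indefinite for every $\lambda>0$.*

*(iv) Let $K=2$ and $w_1=w_2=w$, and put $\delta=(\pi_1-\pi_2)^2-v_1-v_2$. If $\delta\le0$, $\boldsymbol\Delta_j(\lambda)$ is positive semidefinite for every $\lambda>0$. If $\delta>0$, it is positive semidefinite, zero, or negative semidefinite according as $\lambda$ is below, equal to, or above $\Lambda_j$, where $\Lambda_2=w/(2\delta)$ and $\Lambda_3=w/\delta$.*

*Remark 3.* Since $w_k-w_l=(\pi_k-\pi_l)(1-\pi_k-\pi_l)$, Case (iii) occurs exactly when some pair satisfies $\pi_k\ne\pi_l$ and $\pi_k\ne1-\pi_l$. This is the form of the condition in the original paper.

## 7 | A NUMERICAL EXAMPLE

Take three categories of size 10 with $\boldsymbol\pi=(0.2,0.3,0.4)^T$, so that $\Lambda=1/75$. For the first component of Estimator 3, Lemma 1 holds with

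$$s=\frac23\cdot\frac{4\lambda}{10+4\lambda},\qquad T=\frac{\hat\pi_2+\hat\pi_3}{2}.$$

Here, $v_1=0.016$ and $E(T-\pi_1)^2=0.03375$. At $\lambda=0.01$, we have $s=2/753<v_1$. The bound $(1-s)v_1+s^2$ used in the proof is about $0.015965$, and the exact risk, given by (A1) below, is about $0.015915$.

By (A1), this component is in fact improved for all $0<\lambda<480/7$. Thus, $\Lambda$ can be very conservative when the true probabilities are close together.

## 8 | CONCLUSIONS

The main theorem of Blagus and Goeman (2020) follows from one property of their estimators: each moves a small weight from a sample proportion to a bounded quantity that is independent of it. This property explains both the gain from a small penalty and the unbounded relative loss from a fixed penalty. Matrices are used only to compare errors in general linear combinations of the probabilities.

Like the original theorems, ours concern the estimators (1)–(3) with a nonrandom penalty. They make no claim about fully iterated estimates, continuous predictors, or penalties chosen from the data.

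## APPENDIX A

## PROOFS OF THE THEORETICAL RESULTS

*Proof of Lemma 1.* Each estimate in (1)–(3) has the form

$$\hat\pi_{j,k}=\frac{a_{k\bullet}\hat\pi_k+mS}{a_{k\bullet}+m},\qquad 0<m\le4K\lambda.$$

For $\hat\pi_{2,K}$, take $m=4\lambda\sum_{l<K}u_l$ and $S=\sum_{l<K}u_l\hat\pi_l/\sum_{l<K}u_l$. Otherwise, $m=4\lambda$, and $S$ is $1/2$, $\hat\pi_{2,K}$, or $\bar\pi$.

In all four cases, $S$ is a weighted average of $1/2,\hat\pi_1,\dots,\hat\pi_K$ in which $\hat\pi_k$ has weight $\alpha<1$. Indeed, the first two choices do not involve $\hat\pi_k$, and the last two give positive weight to each of the $K\ge2$ proportions. Write $S=\alpha\hat\pi_k+(1-\alpha)T$ and take $s=(1-\alpha)m/(a_{k\bullet}+m)$, so that $0<s<m/a_{k\bullet}$. □

*Proof of Theorem 1.* Fix $k$, and take $s$ and $T$ from Lemma 1. Since $\hat\pi_k-\pi_k$ has mean zero and is independent of $T$, for every $\lambda>0$,

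$$E(\hat\pi_{j,k}-\pi_k)^2=(1-s)^2v_k+s^2E(T-\pi_k)^2.\tag{A1}$$

If $\lambda\le\Lambda$, then $0<s<4K\Lambda/a_{k\bullet}\le v_k<1$. As $|T-\pi_k|\le1$, we obtain

$$E(\hat\pi_{j,k}-\pi_k)^2\le(1-s)v_k+s^2<v_k.$$

This is (5), and summing over $k$ gives (6). □

The main theorem is now proved. The rest of the appendix concerns Sections 5 and 6.

*Proof of Theorem 2.* Let $\pi_1=\epsilon\in(0,1/2)$ and $\pi_l=1-\epsilon$ for $l>1$. Apply Lemma 1 with $k=1$. Then, $ET\ge1/2$, so (A1) gives

$$\mathrm{MSE}(\hat{\boldsymbol\pi}_j(\lambda))\ge s^2(ET-\epsilon)^2\ge s^2(1/2-\epsilon)^2,$$

where $s>0$ does not depend on $\epsilon$. The MSE of the MLE is at most $K\epsilon$. Letting $\epsilon\to0$ shows that the ratio is unbounded. For $\lambda=0$, the ratio is identically 1. □

For Theorem 3, we use the matrix form of the estimators and the congruence transformation from Blagus and Goeman (2020), both of which we rederive. The saving comes from not expanding the resulting quadratic form entry by entry, and from observing that, for $j=2,3$, it is affine in the direction of the vector of ones, $\mathbf 1$.

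Let $\mathbf A$, $\mathbf V$, and $\mathbf W=\mathbf A\mathbf V$ be diagonal with entries $a_{k\bullet}$, $v_k$, and $w_k$. Put $t=4\lambda$ and $\boldsymbol\theta=\boldsymbol\pi-\frac12\mathbf1$. Let $\mathbf P$ be the symmetric positive semidefinite matrix for which $\mathbf x^T\mathbf P\mathbf x$ equals

$$\sum_kx_k^2,\qquad\sum_{k<K}(x_k-x_K)^2,\qquad\sum_k\Big(x_k-\frac1K\sum_lx_l\Big)^2$$

for $j=1,2,3$, respectively. In each case, $\boldsymbol\theta^T\mathbf P\boldsymbol\theta\le K$. For $j=2,3$, the form vanishes exactly on the multiples of $\mathbf1$, and $\mathbf P\mathbf1=\mathbf0$.

**Lemma 2.** *Let Assumptions 1–3 hold, and let $\lambda>0$. For $\mathbf x\in\mathbb R^K$, put $\mathbf y=\mathbf P\mathbf x$ and $\mathbf c=(\mathbf A+t\mathbf P)\mathbf x$. Then, $\mathbf c^T\boldsymbol\Delta_j(\lambda)\mathbf c=tQ(\mathbf x)$, where*

$$Q(\mathbf x)=2\mathbf x^T\mathbf W\mathbf y+t\,\mathbf y^T\mathbf V\mathbf y-t(\boldsymbol\theta^T\mathbf y)^2.\tag{A2}$$

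*Proof.* Write $\mathbf p=\hat{\boldsymbol\pi}_j(\lambda)$. We first check that

$$\mathbf A(\hat{\boldsymbol\pi}-\mathbf p)=t\mathbf P(\mathbf p-\tfrac12\mathbf1).\tag{A3}$$

Whenever $p_k=(a_{k1}+tS)/(a_{k\bullet}+t)$, we have

$$a_{k\bullet}(\hat\pi_k-p_k)=t(p_k-S)=tu_k(\hat\pi_k-S).\tag{A4}$$

For $j=1$, taking $S=1/2$ gives (A3). For $j=2$, taking $S=p_K$ gives the rows $k<K$. The last row follows from (2) and (A4):

$$a_{K\bullet}(\hat\pi_K-p_K)=t\sum_{l<K}u_l(p_K-\hat\pi_l)=t\sum_{l<K}(p_K-p_l).$$

For $j=3$, take $S=\bar\pi$. The rightmost terms of (A4) sum to zero over $k$, so $\bar\pi=\sum_kp_k/K$, and (A4) again gives (A3).

Rearranging (A3) yields $(\mathbf A+t\mathbf P)(\mathbf p-\boldsymbol\pi)=\mathbf A(\hat{\boldsymbol\pi}-\boldsymbol\pi)-t\mathbf P\boldsymbol\theta$. Multiplying by $\mathbf x^T$, squaring, and taking expectations gives

$$\mathbf c^T\mathbf M_j(\lambda)\mathbf c=\mathbf x^T\mathbf A\mathbf V\mathbf A\mathbf x+t^2(\boldsymbol\theta^T\mathbf y)^2.$$

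Subtract this from $\mathbf c^T\mathbf M_j(0)\mathbf c=(\mathbf A\mathbf x+t\mathbf y)^T\mathbf V(\mathbf A\mathbf x+t\mathbf y)$. □

*Proof of Theorem 3.* The matrix $\mathbf A+t\mathbf P$ is positive definite and hence invertible. By Lemma 2, $\boldsymbol\Delta_j(\lambda)$ has the same definiteness as $Q$. Let $w=\min_kw_k$.

*Estimator 1 and Case (ii):* Here, $tK\le w$, so the Cauchy–Schwarz inequality gives

$$t(\boldsymbol\theta^T\mathbf y)^2\le t(\boldsymbol\theta^T\mathbf P\boldsymbol\theta)(\mathbf x^T\mathbf P\mathbf x)\le w\,\mathbf x^T\mathbf P\mathbf x.$$

Either $\mathbf P=\mathbf I$ or $\mathbf W=w\mathbf I$, so $\mathbf x^T\mathbf W\mathbf y\ge w\,\mathbf x^T\mathbf P\mathbf x$. Thus, $Q(\mathbf x)\ge w\,\mathbf x^T\mathbf P\mathbf x$. This is nonnegative, and it is positive if $j=1$ and $\mathbf x\ne\mathbf0$.

*Case (i):* Now, $\mathbf P\boldsymbol\theta=\mathbf0$ and $\mathbf W=w\mathbf I$. The last term of (A2) vanishes, and the other two are nonnegative.

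*Case (iii):* The vector $\mathbf z=\mathbf W\mathbf1$ is not a multiple of $\mathbf1$, so $\mathbf z^T\mathbf P\mathbf z>0$. Adding a multiple of $\mathbf1$ to $\mathbf x$ leaves $\mathbf y$ unchanged. Therefore,

$$Q(\mathbf z+r\mathbf1)=Q(\mathbf z)+2r\,\mathbf z^T\mathbf P\mathbf z,$$

which takes both signs as $r$ ranges over $\mathbb R$.

*Case (iv):* Here, $\mathbf y=\kappa(x_1-x_2)(1,-1)^T$, with $\kappa=1$ for $j=2$ and $\kappa=1/2$ for $j=3$. Then, (A2) becomes

$$Q(\mathbf x)=\kappa(x_1-x_2)^2(2w-4\lambda\kappa\delta),$$

and the sign of the last factor gives each assertion. □
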